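# Mismatch-Free Score Priors for Plug-and-Play ADMM: A Sharp Threshold in the Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A score-based denoiser is designed for inputs drawn from the density whose score it uses. In plug-and-play ADMM, dual feedback moves the inputs away from that density. S³-PnP responds by learning the score from ADMM states, but the learned score then changes those states again. We ask whether some score is exactly the score of the states it produces. For Gaussian denoising with fidelity curvature $h$ and ADMM penalty $\rho$, the answer changes at $\rho=h$. If $\rho\le h$, every finite-variance prior and every convex analytical regularizer admit exactly one such score with a monotone correction map, at every correction strength in $(0,1]$. If $\rho>h$, then in every dimension, for every convex Lipschitz regularizer and every positive correction strength, an open dense set of priors admits none. For each of these priors the mismatch cannot even be made arbitrarily small. The obstruction is a resonance in a Monge–Ampère equation, and it already occurs for Laplace priors.

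## 1 Introduction

Plug-and-play (PnP) methods restore an image by inserting a denoiser into a splitting algorithm (Venkatakrishnan et al., 2013). S³-PnP (Cui et al., 2026) keeps an analytical prior update $\mathcal T=\operatorname{prox}_\Psi$ and corrects its input with the score of a density $p$. With data term $f$, penalty $\rho$, noise variance $\kappa$ and correction strength $\beta$, the iteration is

$$
\begin{aligned}
A^{k+1}&=\operatorname{prox}_{f/\rho}(V^k-U^k), & C^k&=A^{k+1}+U^k,\\
V^{k+1}&=\mathcal T\big(C^k+\beta\kappa\nabla\log p(C^k)\big), & U^{k+1}&=C^k-V^{k+1}.
\end{aligned}\tag{1}
$$

The denoiser input $C^k$ generally does not have density $p$. To reduce this mismatch, Cui et al. train on states collected from the uncorrected solver. Their sequential variant collects states once more after a first correction is enabled. In both cases, the training states come from a different solver than the one deployed. Their theory takes $p$ to be the density of the observation, which leaves the same gap.

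We ask whether this gap can be closed: **is there a density $p$ for which the limiting denoiser input in (1) has density $p$?** Our contributions are:

- **Existence and uniqueness for $\rho\le h$.** A mismatch-free score exists for arbitrary finite-variance priors and convex regularizers. For $\rho<h$ it is a limit of damped retraining, and a dimension-free inequality bounds the distance to it by the remaining mismatch.
- **A positive mismatch floor for $\rho>h$.** The priors whose mismatch can be driven to zero form a nowhere dense set, however small $\beta$ and $\rho-h$ are.
- **An explicit obstruction.** Laplace priors of large scale give counterexamples in every dimension.

## 2 Related Work

**Distribution Mismatch in Plug-and-Play Methods.** Ryu et al. (2019) prove convergence for fixed denoisers under Lipschitz conditions. Shoushtari et al. (2024) bound the effect of replacing a target denoiser by a mismatched one. Shrestha and Fu (2026) identify the distortion caused by dual variables and adapt the inputs to a fixed score, while Cui et al. (2026) adapt the score to previously collected inputs. These works do not decide whether the two distributions can coincide. A mismatch-free score is a performatively stable point in the sense of Perdomo et al. (2020). Their contraction argument requires the data distribution to depend weakly on the model, which we do not assume.

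**Optimal Transport and Moment Measures.** When $\Psi=0$ and $\rho<h$, our matching equation is the implicit heat step of Jordan et al. (1998); see Wibisono (2018). Existence in that case is classical, and Agueh (2005) treats implicit steps with other convex costs. Coudreuse (2025) proves semiconvexity estimates for quadratic-cost steps on the torus. We need such an estimate for the possibly nonsmooth cost induced by $\Psi$. To obtain it, we combine the scaling iteration of Chizat et al. (2018) with the alternation of Hölder's and Prékopa's inequalities used by Fathi et al. (2019).

When $\Psi=0$ and $\rho>h$, the equation asks us to invert an explicit heat step. Xu and Li (2024) show that explicit steps can lose regularity, whereas our question concerns their range. The equation is also a variant of the moment measure problem (Cordero-Erausquin and Klartag, 2015). Delalande and Farinelli (2025) solve that problem with an added quadratic term. Our quadratic term has the opposite sign, and we prove generic nonexistence. The proof uses an identity analogous to the Stein kernel of Fathi (2019), and a dissipation argument of the kind used for traveling waves in cylinders.

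## 3 Method

### 3.1 ADMM States and Their Mismatch

**Model.** Let $A_0\sim P$ in $\mathbb R^d$ and $Y=A_0+\sqrt\kappa\,\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $A_0$. Write $\mu$ for the density of $Y$. Let $f(A)=\frac h2|A-Y|^2$, and let $\Psi$ be proper, closed and convex. For $\rho,h,\beta,\kappa>0$, set

$$
m=\rho/h,\qquad g=\beta\kappa,\qquad \tau=g(m-1),\qquad v_p(x)=\tfrac12|x|^2+g\log p(x).
$$

The correction map in (1) is $\nabla v_p$. Let $\mathcal K$ be the set of positive probability densities for which $v_p$ is convex, so that this map is monotone. If $\beta\le1$, then $\mathcal K$ contains every density obtained by convolution with $\mathcal N(0,\kappa I)$, because such a density times $e^{|x|^2/2\kappa}$ is log-convex.

Let $\mathcal K_L$ be the union of $\mathcal K$ and the positive densities with an $L$-Lipschitz score. This larger class also covers the Lipschitz hypothesis of Cui et al.

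**States.** Eliminating $A$ and $U$ from (1) gives

$$
C^{k+1}=\frac{Y+C^k+(m-1)\mathcal T(\nabla v_p(C^k))}{1+m}.\tag{2}
$$

We call $x$ a *state* for $y$ if it is a fixed point of (2):

$$
y\in mx+(1-m)\mathcal T(\partial v_p(x)).\tag{3}
$$

Here $\partial v_p$ is the subdifferential, or the gradient when the score is Lipschitz. A *state map* is a Borel map $S$ that selects a state for almost every $y$. For example, the limit of any convergent deterministic run defines a state map.

The density $p$ is **mismatch-free** if $S_\#\mu=p$ for some state map, where $S_\#\mu$ is the law of $S(Y)$. The **mismatch floor** of the prior is

$$
\mathcal M_L(P)=\inf\big\{\operatorname{TV}(S_\#\mu,p):p\in\mathcal K_L,\ S\text{ a state map for }p\big\}.
$$

If $m=1$, the state is $Y$, so $\mu$ is the only mismatch-free density. For $m\ne1$, put $\Theta=\Psi+\frac12|\cdot|^2$ and define

$$
\begin{aligned}
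\Phi_y(x)&=v_p(x)+\frac{1-m}{m}\,\Theta\Big(\frac{y-mx}{1-m}\Big)\\
&=g\log p(x)+\frac{|x-y|^2}{2(1-m)}+\frac{1-m}{m}\,\Psi\Big(\frac{y-mx}{1-m}\Big)+\frac{|y|^2}{2m}.
\end{aligned}\tag{4}
$$

**Lemma 1.**

(i) *If $m<1$ and $p\in\mathcal K$, then $\Phi_y$ is $\frac m{1-m}$-strongly convex. Its minimizer $S_p(y)$ is the only state for $y$.*

(ii) *If $m>1$, $p\in\mathcal K_L$ and $\Psi$ is Lipschitz, there is a state map $R$ such that $R(y)$ maximizes $\Phi_y$. It satisfies $|R^{-1}(E)|\le c|E|$ for all Borel sets $E$, where $|E|$ is Lebesgue measure and $c$ depends only on $m,g,L,d$.*

The proof is in Appendix A.2.

### 3.2 Mismatch-Free Scores below the Threshold

**Damped retraining.** Let $m<1$. The reconstruction associated with $p\in\mathcal K$ is $A_p=(Y-mS_p(Y))/(1-m)$. For $\epsilon>0$, define $\Phi_y^\epsilon$ by replacing $\Psi$ in (4) with its Moreau envelope

$$\Psi_\epsilon(a)=\min_{a'}\{\Psi(a')+|a-a'|^2/2\epsilon\}.$$

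Given $p_j$, draw a randomized state with conditional density proportional to $e^{-\Phi_Y^\epsilon/\epsilon}$, and let $q_j$ be its marginal density. Then average the old score with the score of these states:

$$
\nabla\log p_{j+1}=(1-\eta)\nabla\log p_j+\eta\nabla\log q_j,\qquad \eta=\frac{\epsilon}{\epsilon+g}.\tag{5}
$$

**Theorem 1.** *Let $\rho<h$, $\beta m^2\le1$ and $\mathbb E|A_0|^2<\infty$. Let $\Psi$ be any proper closed convex function.*

(i) **Existence and uniqueness.** *Exactly one $p^\star\in\mathcal K$ is mismatch-free.*

(ii) **Stability.** *For every $p\in\mathcal K$, with state law $q=(S_p)_\#\mu$,*

$$
\mathrm{KL}(p^\star\|p)+\mathrm{KL}(q\|p^\star)+\frac{1-m}{gm}\,\mathbb E|A_p-A_{p^\star}|^2\le \mathrm{KL}(q\|p).\tag{6}
$$

(iii) **Retraining.** *From any $p_0\in\mathcal K$, the iterates of (5) stay in $\mathcal K$, and*

$$\lim_{\epsilon\to0}\ \limsup_{j\to\infty}\ \operatorname{TV}(p_j,p^\star)=0.$$

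The condition $\beta m^2\le1$ includes every positive strength in the range $\beta\le1$ analyzed by Cui et al. Without an analytical regularizer, $p^\star$ also has the two kinds of guarantee that they study. In that case the uncorrected solver returns $Y$, whose error is $d\kappa$.

**Corollary 1.** *In Theorem 1, let $\Psi=0$ and $\beta\le1$, and write $\mathcal I(p)=\int|\nabla\log p|^2p$. Then*

$$\mathbb E|A_{p^\star}-A_0|^2\le d\kappa-\beta m(2-\beta m)\kappa^2\mathcal I(p^\star)<d\kappa.$$

*If $P$ is log-concave, then (2) with $p=p^\star$ is a contraction with factor $1/(1+m)$.*

Appendices A.3 and A.4 contain the proofs.

### 3.3 Unavoidable Mismatch above the Threshold

We now assume that $\Psi$ is Lipschitz. This is equivalent to the condition $\sup_Q|\mathcal T(Q)-Q|<\infty$ used by Cui et al. It covers $\Psi=0$, soft thresholding, singular-value thresholding and total variation. Let $P_\lambda$ be the Laplace prior with density $\prod_i\frac\lambda2e^{-\lambda|a_i|}$.

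**Theorem 2.** *Let $\rho>h$, $\beta>0$, $d\ge1$ and $L<\infty$. Let $\Psi$ be convex and Lipschitz.*

(i) **Laplace priors.** *There is $\lambda_0=\lambda_0(\kappa,\tau)>0$ such that, for $0<\lambda\le\lambda_0$, some translate of $P_\lambda$ has a positive mismatch floor. If $\Psi=0$, every translate does.*

(ii) **Generic priors.** *The set $\{P:\mathcal M_L(P)=0\}$ is nowhere dense in the weak topology, both among all priors and among priors of finite variance.*

Thus, for any fixed $\beta\in(0,1]$ and Lipschitz $\Psi$, **the mismatch can be removed for every finite-variance prior if and only if $\rho\le h$.**

**The obstruction.** We show that vanishing mismatch would yield a solution of

$$
\tau\log\det(I+\nabla^2F)+\tfrac12|\nabla F|^2+F+\tau W=0,\tag{7}
$$

where $e^{-W}$ is a noisy Laplace density. The linearization of (7) at zero is $\tau\Delta F+F=-\tau W$. For $\tau>0$ this is a Helmholtz equation, which resonates at frequency $\tau^{-1/2}$. The peak of the density excites that frequency, and the tails amplify the resulting oscillation. The next proposition establishes this obstruction for the nonlinear equation.

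Write $e^{-W_d}$ for the density of $P_\lambda*\mathcal N(0,\kappa I)$ on $\mathbb R^d$.

**Proposition 1.** *Let $\tau>0$. There is $\lambda_0(\kappa,\tau)>0$ such that, for $0<\lambda\le\lambda_0$, every $d\ge1$ and every $M\in(0,\infty)$, equation (7) with $W=W_d$ has no smooth solution on $\mathbb R^d$ satisfying $I+\nabla^2F\succeq I/M$.*

Appendix A.5 proves the proposition, and Appendix A.6 deduces Theorem 2.

## 4 Examples and Scope

**Sharpness of the strength condition.** Take $A_0=0$ and $\mathcal T\equiv0$. The state is $Y/m$, so the only mismatch-free density is $\mathcal N(0,\kappa m^{-2}I)$. It belongs to $\mathcal K$ exactly when $\beta m^2\le1$. This condition in Theorem 1 therefore cannot be relaxed.

**Gaussian priors hide the threshold.** Take $\Psi=0$, $Y\sim\mathcal N(0,s^2I)$ and $\tau>0$. The density $\mathcal N(0,c^2I)$ is mismatch-free when $c+\tau/c=s$. This equation is solvable for $s^2\ge4\tau$, and the larger root gives a member of $\mathcal K$ when $s$ is large. By Theorem 2, such examples are exceptional.

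**Scope.** Our results concern population scores, fixed points and isotropic quadratic fidelity. They do not cover finitely many ADMM steps or general fidelity Hessians. We prove convergence of the plain iteration (2) only under the assumptions of Corollary 1. In the other cases of Theorem 1, Lemma 1 identifies the state as the solution of a strongly convex problem. We do not claim that $p^\star$ is a Gaussian convolution. The floor in Theorem 2 is not quantified and may be very small, so it does not imply poor reconstructions.

## 5 Conclusion

Learning a score from ADMM states raises a fixed-point problem, because the score changes its own training distribution. For isotropic Gaussian denoising, we determined when this problem is solvable for all finite-variance priors. Up to $\rho=h$ it has a unique monotone solution. Above $\rho=h$, a generic prior leaves a positive mismatch for all monotone or uniformly Lipschitz corrections, regardless of how they are trained.

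## A Proofs

### A.1 Preliminaries

Besides elementary convex analysis, we use the following standard results.

- **Integration.** Integrals of log-convex functions are log-convex (Hölder). Marginals of log-concave functions are log-concave (Prékopa).
- **Subgradients.** If finite convex functions converge pointwise to a finite limit and $x_n\to x$, their subgradients at $x_n$ approach the subdifferential of the limit at $x$ (Rockafellar, 1970, Theorem 24.5).
- **Regularity.** A strictly convex Alexandrov solution of $\det\nabla^2\psi=b$ is locally $C^{1,\alpha}$ if $\log b$ is locally bounded. It is locally $C^{2,\alpha}$ if $\log b$ is locally Hölder (Caffarelli; see Figalli, 2017). Two-sided positive bounds on $\nabla^2\psi$ and a Lipschitz bound on $\log b$ give uniform interior Hölder estimates for $\nabla^2\psi$ (Caffarelli and Cabré, 1995).

**Lemma 2.** *Fix $\Gamma>0$, and consider positive probability densities $p$ for which $\log p+\frac\Gamma2|x|^2$ is convex.*

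(a) *They are uniformly bounded.*

(b) *Every sequence has a subsequence along which $\log p_n$ converges locally uniformly, either to $-\infty$ or to a finite function. In the second case, the subgradients are locally uniformly bounded and the gradients converge almost everywhere.*

(c) *$\mathcal I(p)\le-\int p\,\Delta_{\rm ac}\log p\le d\Gamma$, where $\Delta_{\rm ac}$ is the absolutely continuous part of the Laplacian.*

*Proof.* At a point of differentiability, let $s=\nabla\log p(x)$. Then $p(x+w)\ge p(x)e^{s\cdot w-\Gamma|w|^2/2}$. Integrating over $w$ gives

$$u_0(x):=-\log p(x)+\tfrac d2\log(\Gamma/2\pi)\ge|s|^2/2\Gamma.$$

This proves (a), and shows that the functions $\sqrt{1+u_0}$ are uniformly Lipschitz. Arzelà–Ascoli and the subgradient result give (b).

The singular part of $\Delta\log p$ is nonnegative. Hence, for a smooth cutoff $\chi$,

$$\int\chi^2p\,\Delta_{\rm ac}\log p\le-\int\chi^2p|s|^2-2\int\chi p\,\nabla\chi\cdot s.$$

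Since $\Delta_{\rm ac}\log p\ge-d\Gamma$, Young's inequality shows that $\mathcal I(p)<\infty$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives (c). ∎

The lemma applies to $\mathcal K_L$ with $\Gamma=\max(L,1/g)$.

### A.2 Proof of Lemma 1

Write $a=(y-mx)/(1-m)$. Since $\mathcal T=(\partial\Theta)^{-1}$, condition (3) says that $\partial v_p(x)$ meets $\partial\Theta(a)$.

**The case $m<1$.** The function $\Theta$ is 1-strongly convex, which gives the stated modulus. Moreover $\partial\Phi_y(x)=\partial v_p(x)-\partial\Theta(a)$, which proves (i).

**Maximizers for $m>1$.** By (4) and Lemma 2(a), $-\Phi_y$ is continuous and coercive, locally uniformly in $y$. A Borel selection $R$ of maximizers therefore exists. At a maximizer $x$, every $z\in\partial v_p(x)$ satisfies

$$\tfrac{m-1}m\big(\Theta(a')-\Theta(a)\big)\ge v_p(x')-v_p(x)\ge z\cdot(x'-x)-o(|x'-x|),$$

where $x'-x=\frac{m-1}m(a'-a)$. Thus $z\in\partial\Theta(a)$, and $x$ is a state.

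**The volume bound.** If the score is $L$-Lipschitz, the right side of (3) is a Lipschitz map of $x$ and a left inverse of $R$. The bound follows.

Now let $p\in\mathcal K$. The function

$$\omega(y)=\max_x\Phi_y(x)=\max_a\Big\{v_p\Big(\frac{y+(m-1)a}m\Big)-\frac{m-1}m\Theta(a)\Big\}$$

is finite and convex, and $z/m\in\partial\omega(y)$ for each $z\in\partial v_p(R(y))$. Hence, almost everywhere,

$$R(y)=\tfrac1m\big[y+(m-1)\mathcal T(m\nabla\omega(y))\big].$$

Mollify $\omega$ and $\mathcal T$ to obtain smooth maps $R_j\to R$ almost everywhere. The mollified $\mathcal T$ is still a firmly nonexpansive gradient. A product of two positive semidefinite matrices has nonnegative eigenvalues, so $\det\nabla R_j\ge m^{-d}$.

Each $R_j$ is also injective. Suppose that two points have the same image. Let $\delta y,\delta z,\delta a$ be the differences of the points, of the inputs to the mollified $\mathcal T$, and of its outputs. Then $\delta y=-(m-1)\delta a$, and

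$$0\le\delta z\cdot\delta y\le-(m-1)|\delta a|^2.$$

So $\delta y=0$. It follows that $|R_j^{-1}(E)|\le m^d|E|$. Fatou's lemma gives the same bound for $R$ and open $E$, and outer regularity extends it to Borel sets. ∎

### A.3 Proof of Theorem 1

We first show that retraining preserves $\mathcal K$ and increases a bounded functional. We then let $\epsilon\to0$, and finally prove stability.

Assume $\epsilon\le\min(1,g)$. Write $\Phi_y^\epsilon(x)=v_p(x)+\ell_\epsilon(y-mx)$, where $\ell_\epsilon$ is finite and convex, and set $Z_p(y)=\int e^{-\Phi_y^\epsilon(x)/\epsilon}dx$.

**Preserving monotonicity.** The randomized state has density

$$q=e^{-v_p/\epsilon}B,\qquad B(x)=\int e^{-\ell_\epsilon(w)/\epsilon}\,\frac{\mu}{Z_p}(mx+w)\,dw.$$

The function $\Phi_y^\epsilon(x)$ is jointly convex in $(x,y)$, so $Z_p$ is log-concave by Prékopa's theorem. Also $\mu(y)e^{|y|^2/2\kappa}$ is log-convex. Hölder's inequality now shows that $\log B+m^2|x|^2/2\kappa$ is convex. This function is finite almost everywhere because $\int q=1$, and hence it is finite everywhere.

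The update (5) is $p^+=p^{1-\eta}q^\eta/N$, with $N=\int p^{1-\eta}q^\eta$. Since $\eta g/\epsilon=1-\eta$, the terms containing $v_p$ cancel:

$$v_{p^+}=\eta\big(\tfrac12|x|^2+g\log B\big)-g\log N.$$

This is convex because $gm^2/\kappa=\beta m^2\le1$.

**An increasing functional.** Let $J_\epsilon(p)=-\epsilon\,\mathbb E\log Z_p(Y)$. Fix $a_0\in\operatorname{dom}\Psi$ and put $x_y=(y-(1-m)a_0)/m$. Then

$$
-C_p(1+|y|^2)\le-\epsilon\log Z_p(y)\le C+\sup_{|x-x_y|\le1}v_p(x)\le C'(1+|y|^2).\tag{A.1}
$$

All constants are independent of $\epsilon$, and $C,C'$ are also independent of $p$. The first inequality uses affine lower bounds for $v_p$ and for $\Psi_1\le\Psi_\epsilon$. For the second, restrict the integral to $|x-x_y|\le\sqrt\epsilon$, where $\ell_\epsilon(y-mx)$ is uniformly bounded above. The third follows from Lemma 2(a).

The ratio $Z_{p^+}(Y)/Z_p(Y)$ is the conditional mean of $(p^+/p)^{-g/\epsilon}$ at the randomized state. Jensen's inequality gives

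$$J_\epsilon(p^+)-J_\epsilon(p)\ge-\epsilon\log\int(p^+/p)^{-g/\epsilon}q=-(g+\epsilon)\log N.$$

Since $\eta\le\frac12$, Hölder's inequality and Cauchy–Schwarz give

$$N\le\Big(\int\sqrt{pq}\Big)^{2\eta}\le\big(1-\tfrac12\operatorname{TV}(p,q)^2\big)^{2\eta}.$$

Thus each update increases $J_\epsilon$ by at least $\epsilon\operatorname{TV}(p,q)^2$. By (A.1), $\operatorname{TV}(p_j,q_j)\to0$ for each fixed $\epsilon$. Moreover, $J_\epsilon(p_j)$ is bounded below uniformly in $\epsilon$ and $j$.

**Removing the randomization.** Take any $\epsilon_n\to0$, and any corresponding iterates $(p_n,q_n)$ with $\operatorname{TV}(p_n,q_n)\to0$. If $\log p_n\to-\infty$ locally uniformly along a subsequence, then (A.1) and Fatou's lemma give $J_{\epsilon_n}(p_n)\to-\infty$, which is impossible. By Lemma 2(b), a subsequence converges locally uniformly to a positive function $p^\star$, and $v_{p^\star}$ is convex.

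For fixed $y$, the objectives $\Phi_y^{\epsilon_n}$ are uniformly coercive. They epi-converge to the objective (4) for $p^\star$, because $\Psi_\epsilon\uparrow\Psi$ and $v_{p_n}$ converges locally uniformly. Their minimizers $x_n$ therefore converge to its minimizer $S_{p^\star}(y)$.

Let $X_n$ be the randomized state given $y$. Strong convexity and integration by parts give

$$\tfrac m{1-m}\,\mathbb E|X_n-x_n|^2\le\mathbb E\big[\nabla\Phi_y^{\epsilon_n}(X_n)\cdot(X_n-x_n)\big]=d\epsilon_n.$$

Hence $q_n$, and with it $p_n$, converges weakly to $(S_{p^\star})_\#\mu$. This probability measure must equal $p^\star$. So $p^\star\in\mathcal K$ is mismatch-free, and Scheffé's lemma gives $\operatorname{TV}(p_n,p^\star)\to0$ along the subsequence.

**Stability and uniqueness.** Let $p\in\mathcal K$, $X=S_p(Y)$ and $X^\star=S_{p^\star}(Y)$. Add the strong convexity inequalities for the two objectives at their minimizers. The $\Theta$ terms cancel, leaving

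$$\frac m{1-m}|X-X^\star|^2\le g\Big[\log\frac p{p^\star}(X^\star)-\log\frac p{p^\star}(X)\Big].$$

Let $q$ be the law of $X$. We may assume $\mathrm{KL}(q\|p)<\infty$, so that $q$ has a density. Rearranging gives

$$\frac{m|X-X^\star|^2}{g(1-m)}+\log\frac{p^\star}p(X^\star)+\log\frac q{p^\star}(X)\le\log\frac qp(X).$$

Each logarithm has an integrable negative part. Taking expectations and using $|A_p-A_{p^\star}|=\frac m{1-m}|X-X^\star|$ proves (6). If $p$ is mismatch-free, the right side of (6) vanishes, so $p=p^\star$.

Finally, suppose that (iii) fails. We could then choose $\epsilon_n\to0$ and iterates that stay a fixed distance from $p^\star$ while $\operatorname{TV}(p_n,q_n)\to0$. This contradicts the previous step and uniqueness. ∎

### A.4 Proof of Corollary 1

**Reconstruction error.** The map $S=S_{p^\star}$ is the Lipschitz inverse of the strongly monotone map $G(x)=x+g(1-m)\nabla\log p^\star(x)$. Also

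$$A_{p^\star}-Y=\tfrac m{1-m}(Y-S(Y))=gm\,\nabla\log p^\star(S(Y)).$$

Gaussian integration by parts gives

$$\mathbb E|A_{p^\star}-A_0|^2=d\kappa+g^2m^2\mathcal I(p^\star)+\tfrac{2\kappa m}{1-m}\,\mathbb E[d-\operatorname{tr}\nabla S(Y)].$$

Since $S(Y)$ has a density, Alexandrov's theorem gives $\nabla S=(\nabla G\circ S)^{-1}$ almost surely. Applying $1-1/t\le t-1$ to the eigenvalues of $\nabla G$ yields

$$d-\operatorname{tr}\nabla S\le g(1-m)(\Delta_{\rm ac}\log p^\star)\circ S.$$

Lemma 2(c) now gives the error bound.

**Contraction.** Let $P$ be log-concave, so that $\mu$ is too. Let $\gamma$ be the Gaussian kernel of variance $\epsilon(1-m)$. By (4), the retraining update is

$$p^+\propto\Big[\gamma*\frac{\mu}{\gamma*p^{-g/\epsilon}}\Big]^\eta.$$

By Hölder and Prékopa, it preserves log-concavity. Starting from $\mathcal N(0,gI)$ shows that $p^\star$ is log-concave. Hence $0\preceq\nabla^2v_{p^\star}\preceq I$, and the Jacobian of (2) has norm at most $1/(1+m)$. ∎

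### A.5 Proof of Proposition 1

Fix $M$. A *solution for $W$* means a smooth solution of (7) with $I+\nabla^2F\succeq I/M$. Solvability is unchanged if $W$ is translated or a constant is added to it. We prove compactness, analyze the tails, reduce to $d=1$, and then reach a contradiction.

**An energy estimate.** Put $\psi=\frac12|y|^2+F$ and $\Sigma=(\nabla^2\psi)^{-1}$, so that $0\prec\Sigma\preceq MI$. Differentiating (7) gives, with summation over repeated indices,

$$\tau\Sigma_{ij}F_{ijk}+\psi_{kj}F_j+\tau W_k=0.$$

Multiply by $\Sigma_{lk}$ and use $\partial_j\Sigma_{lj}=-\Sigma_{lk}F_{kij}\Sigma_{ij}$. This yields

$$
\tau\operatorname{div}(e^{-W}\Sigma)=e^{-W}\nabla F.\tag{A.2}
$$

Test (A.2) against $\chi^2\nabla F$, where $\chi$ is smooth with compact support. Since $\operatorname{tr}(\Sigma\nabla^2F)=d-\operatorname{tr}\Sigma$, Young's inequality gives

$$
\int\chi^2|\nabla F|^2e^{-W}\le C(\tau,M,d)\int(\chi^2+|\nabla\chi|^2)e^{-W}.\tag{A.3}
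$$

**Compactness.** Suppose that $W^{(n)}\to W$ in $C^\infty_{\rm loc}$ and that $F_n$ is a solution for $W^{(n)}$. We claim that a subsequence converges in $C^\infty_{\rm loc}$ to a solution for $W$.

By (A.3), $\nabla\psi_n$ is bounded in $L^2_{\rm loc}$. By convexity it is then locally uniformly bounded. Equation (7) shows that, locally,

$$\log\det\nabla^2\psi_n=-F_n(0)/\tau+O(1).$$

The determinant is at least $M^{-d}$. Its integral over the unit ball $B_1$ is $|\nabla\psi_n(B_1)|=O(1)$. Thus $F_n(0)$ is bounded, and the determinants are locally bounded. Together with $\nabla^2\psi_n\succeq I/M$, this bounds the Hessians locally. By (7), their log-determinants are then locally uniformly Lipschitz. The regularity estimates of Appendix A.1 and Schauder estimates prove the claim.

**Exponential tails.** Write $y=(y',z)$, and let $F$ be a solution for $W=W_{d-1}(y')+\lambda z$, with the convention $W_0=0$. We claim that some translates of $F$ in $z$, with constants added, converge in $C^\infty_{\rm loc}$ to

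$$
\widetilde F(y')-\tau\lambda z.\tag{A.4}
$$

Put $\nu=e^{-W_{d-1}(y')}$ and

$$\mathcal E=\log\det\nabla^2\psi+\frac{|\nabla F|^2}{2\tau},\qquad Q=\Sigma_{dd}-1+F_{zz}=\big|(\Sigma^{1/2}-\Sigma^{-1/2})e_d\big|^2.$$

Equation (7) gives $F_z/\tau=-\mathcal E_z-\lambda$. Inserting this into the last component of (A.2), we obtain

$$
\lambda\nu Q=\operatorname{div}(\nu\Sigma e_d)+\partial_z\big[\nu(\mathcal E+\lambda F_z)\big].\tag{A.5}
$$

We next bound the last bracket on the slabs $\{|z-t|\le1\}$, uniformly in $t$. Apply (A.3) with a cutoff $\chi_1(z-t)\chi_2(y'/r)$ and let $r\to\infty$. This bounds the slab integrals of $\nu|\nabla F|^2$. Since $\nabla W_{d-1}$ is bounded and $\Delta F\ge-d$, integration by parts then bounds those of $\nu|\Delta F|$. Finally,

$$-d\log M\le\log\det\nabla^2\psi\le\Delta F,$$

so the slab integrals of $\nu(|\mathcal E|+|F_z|)$ are uniformly bounded.

Test (A.5) against $\chi_T(z)\chi_2(y'/r)$. Here $\chi_T$ equals one on $[-T,T]$, vanishes outside $[-T-1,T+1]$, and has a uniformly bounded derivative. The derivatives in $y'$ contribute $O(T/r)$, and those in $z$ contribute $O(1)$. Letting $r\to\infty$ and then $T\to\infty$ gives $\int\nu Q<\infty$.

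The functions $F(y',z+n)+\tau\lambda n$ are solutions for the same $W$. By compactness, a subsequence converges to a solution, and this solution has $Q\equiv0$. It therefore satisfies $\nabla^2F\,e_d=0$, so it has the form $\widetilde F(y')+cz$. Equation (7) forces $c=-\tau\lambda$, which proves the claim.

**Reduction to one dimension.** We have $W_d(y)=\sum_iW_1(y_i)$. By dominated convergence, $W_1(t+z)-W_1(t)\to\lambda z$ in $C^\infty_{\rm loc}$ as $t\to+\infty$. Compactness therefore turns a solution for $W_d$ into one for $W_{d-1}+\lambda z$. For $d\ge2$, the function $\widetilde F$ in (A.4) is then a solution for $W_{d-1}$, up to an additive constant.

It remains to exclude a solution $F$ for $W_1$. For such an $F$, the same two limits and a diagonal argument give points $t_n\to+\infty$ with

$$
F''(t_n)\to0,\qquad F'(t_n)\to-\tau\lambda.\tag{A.6}
$$

**Decay in one dimension.** From now on $\lambda\le1$, and constants depend only on $\kappa$ and $\tau$. We have $W_1'=\lambda\omega_\lambda$, where $\omega_\lambda(y)=\mathbb E[\operatorname{sign}A_0\mid Y=y]$. For $y\ge0$, Bayes' rule, the Gaussian tail bound and Jensen's inequality give

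$$
0\le1-\omega_\lambda(y)\le\frac{2\Pr(y+\sqrt\kappa\xi<0)}{\mathbb Ee^{-\lambda|y+\sqrt\kappa\xi|}}\le e^{-y^2/2\kappa+y+\sqrt\kappa}\le Ce^{-y}.\tag{A.7}
$$

Set $\sigma=1/(1+F'')$ and $w=F'$. By (A.2),

$$
\sigma'=W_1'\sigma+w/\tau,\qquad w'=1/\sigma-1.\tag{A.8}
$$

The nonnegative energy $\mathcal H=\sigma-1-\log\sigma+(w+\tau\lambda)^2/2\tau$ satisfies

$$\mathcal H'=\lambda\frac{(\sigma-1)^2}{\sigma}+(W_1'-\lambda)(\sigma-1).$$

Where $\mathcal H\le1$, we have $|\sigma-1|\le C\sqrt{\mathcal H}$. At such points with $y\ge0$, (A.7) gives $\mathcal H'\ge-C\lambda e^{-y}\sqrt{\mathcal H}$.

By (A.6), $\mathcal H(t_n)\to0$. Integrating backward from $t_n$ gives $\sqrt{\mathcal H(y)}\le\sqrt{\mathcal H(t_n)}+C\lambda e^{-y}$ for as long as $\mathcal H\le1$. For small $\lambda$ and large $n$, this bound keeps $\mathcal H$ below one on all of $[0,t_n]$. Hence $\sqrt{\mathcal H(y)}\le C\lambda e^{-y}$ for $y\ge0$.

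Since $W_1$ is even, the same argument applies to $F(-y)$. With $r=\sigma-1$, we conclude from this and (A.8) that

$$
|r(y)|\le C\lambda e^{-|y|},\qquad r'(y)\to0\quad\text{as }|y|\to\infty.\tag{A.9}
$$

**Resonance.** Eliminating $w$ from (A.8) gives

$$r''+\frac r\tau=\lambda\omega_\lambda'+\lambda(\omega_\lambda r)'+\frac{r^2}{\tau(1+r)}.$$

Multiply by $\cos(y/\sqrt\tau)$, integrate over $[-T,T]$, and let $T\to\infty$. After two integrations by parts, the left side vanishes by (A.9). The last two terms on the right contribute $O(\lambda^2)$, using one integration by parts for the first of them. Therefore

$$
\Big|\int\omega_\lambda'(y)\cos(y/\sqrt\tau)\,dy\Big|\le C\lambda.\tag{A.10}
$$

This integral equals $2+\tau^{-1/2}\int(\omega_\lambda-\operatorname{sign})\sin(y/\sqrt\tau)\,dy$. As $\lambda\to0$, the function $\omega_\lambda(y)$ tends to $\mathbb E\operatorname{sign}(y+\sqrt\kappa\xi)$, whose derivative is twice the $\mathcal N(0,\kappa)$ density. By (A.7) and dominated convergence, the integral in (A.10) tends to

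$$2e^{-\kappa/2\tau}>0.$$

This contradicts (A.10) for all $\lambda\le\lambda_0(\kappa,\tau)$. ∎

### A.6 Proof of Theorem 2

Fix $\lambda\le\lambda_0$. We move to a region where $\Psi$ is almost affine, pass to a limit of nearly matched densities, and obtain a solution forbidden by Proposition 1.

**Choosing the region.** The convex functions $\Psi(n\,\cdot)/n$ converge to the recession function of $\Psi$, which is finite. Choose $e\ne0$ at which that function is differentiable, with gradient $\zeta$. By convergence of subgradients,

$$\Psi_n:=\Psi(ne+\cdot)-\Psi(ne)\to\langle\zeta,\cdot\rangle,\qquad \mathcal T_n:=\operatorname{prox}_{\Psi_n}\to I-\zeta,$$

both locally uniformly. The displacements $I-\mathcal T_n$ are uniformly bounded.

If (i) fails, let $P_n=P_\lambda(\cdot-ne)$ and $\theta=1$.

If (ii) fails, the priors with zero floor are dense in a Prokhorov ball about some $P$. Choose $\theta\in(0,1)$ smaller than its radius. The mixtures $(1-\theta)P+\theta P_\lambda(\cdot-ne)$ lie in this ball, and they have finite variance if $P$ does. Choose $P_n$ with zero floor within distance $1/n$ of the $n$th mixture.

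In either case, move the origin to $ne$ in the $n$th problem. Its regularizer becomes $\Psi_n$. The Gaussian kernel is bounded and Lipschitz, so the observation densities $\mu_n$ are uniformly bounded and converge pointwise to $\theta e^{-W_d}$. There are $p_n=e^{-u_n}\in\mathcal K_L$ and state maps $S_n$ with

$$\delta_n:=\operatorname{TV}\big((S_n)_\#\mu_n,p_n\big)\to0.$$

**Passing to the limit.** At points where $u_n$ is differentiable, the right side of (3) is

$$G_n(x)=x+\tau\nabla u_n(x)+(m-1)(I-\mathcal T_n)(\nabla v_{p_n}(x)).$$

Let $E_n$ be the set of such points with $S_n(G_n(x))=x$. For $Y\sim\mu_n$, the point $S_n(Y)$ is a point of differentiability with probability at least $1-\delta_n$. On that event, $G_n(S_n(Y))=Y$ and $S_n(Y)\in E_n$. Consequently,

$$
p_n(E_n)\ge1-2\delta_n,\qquad \operatorname{TV}\big((G_n)_\#p_n,\mu_n\big)\le2\delta_n.\tag{A.11}
$$

Lemma 2(c) also gives

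$$
\sup_n\int|G_n(x)-x|^2p_n(x)\,dx<\infty.\tag{A.12}
$$

Since $\mu_n(B_1)$ stays bounded away from zero, (A.11) and (A.12) show that $p_n$ keeps a positive mass in some fixed ball. By Lemma 2(b), along a subsequence, $u_n\to u$ locally uniformly with $u$ finite. Moreover $G_n\to\nabla\phi$ almost everywhere, where

$$\phi(x)=\tfrac12|x|^2+\tau u(x)+(m-1)\zeta\cdot x.$$

Let $\chi$ be continuous with compact support. By (A.12), the region $|x|>r$ contributes $O(r^{-2})$ to $\int\chi(G_n)p_n$, uniformly in $n$. Dominated convergence on balls and (A.11) therefore give

$$
(\nabla\phi)_\#e^{-u}=\theta e^{-W_d}.\tag{A.13}
$$

**Convexity of the limit.** The function $u$ is bounded below, so $\phi$ grows at least quadratically. Its convex envelope $\phi^{**}$ is thus finite and continuous. Suppose that the open set $\{\phi>\phi^{**}\}$ contains a closed ball $K$ of positive radius.

The subgradients of $v_{p_n}$ are uniformly bounded on $K$. Hence there is a fixed ball $B$ containing every $y$ that has a state in $K$, for every $n$.

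Let $R_n$ be the maximizing state maps of Lemma 1(ii). They are uniformly bounded on $B$, as one sees by comparing the objective (4) at $R_n(y)$ and at $y$. Up to a term depending only on $y$, the functions $-(m-1)\Phi_y(x)$ converge locally uniformly in $(x,y)$ to $\phi(x)-x\cdot y$. Every limit point of $R_n(B)$ therefore minimizes $\phi(x)-x\cdot y$ for some $y$, and so lies in $\{\phi=\phi^{**}\}$. Thus $R_n(B)\cap K=\varnothing$ for large $n$.

The densities $p_n$ are locally bounded away from zero, uniformly in $n$. By (A.11), the complement of $E_n$ has vanishing Lebesgue measure in each fixed ball. Lemma 1(ii) then gives

$$|\{y\in B:R_n(y)\notin E_n\}|\to0.$$

If $R_n(y)\in E_n$, then $G_n(R_n(y))=y$, and hence $S_n(y)=R_n(y)$. Since the $\mu_n$ are uniformly bounded, it follows that $((S_n)_\#\mu_n)(K)\to0$. This contradicts $\delta_n\to0$, because $p_n(K)\to\int_Ke^{-u}>0$. So $\phi$ is convex.

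**Reaching the contradiction.** Translating $u$ by $(m-1)\zeta$ reduces us to $\phi=\frac12|x|^2+\tau u$. We have $0\preceq\nabla^2\phi\preceq MI$, where $M=1+\tau\max(L,1/g)$. The conjugate $\psi=\phi^*$ is therefore finite and $1/M$-strongly convex.

For Borel sets $E$, we have $\partial\psi(E)=(\nabla\phi)^{-1}(E)$. So (A.13) says that

$$\det\nabla^2\psi=\theta\exp\big(u(\nabla\psi)-W_d\big)$$

in the Alexandrov sense. The logarithm of the right side is locally bounded, so $\psi$ is locally $C^{1,\alpha}$. That logarithm is then locally Hölder, so $\psi$ is locally $C^{2,\alpha}$.

Put $F=\psi-\frac12|y|^2$. Legendre duality gives

$$\tau u(\nabla\psi)=-F-\tfrac12|\nabla F|^2.$$

Schauder estimates now make $F$ smooth, and $F-\tau\log\theta$ solves (7) with $W=W_d$. This contradicts Proposition 1 and proves (i) and (ii). When $\Psi=0$, the mismatch floor is invariant under translation of the prior, which gives the last assertion of (i). ∎
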